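\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\bC}{\mathbf C}

\title{\bf Asymptotically Bayes-Efficient Mallows Model Averaging for Spatially Varying Coefficients of Mat\'ern Type with Unequal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging is usually justified by comparison with the best average of its own candidates. We show that in the spatially varying coefficient model it can match the best of all estimators, for each coefficient surface separately. We consider a fixed number of covariates observed on the unit square, independent Gaussian errors, and designs whose local Gram matrices converge uniformly to a continuous nonsingular limit. The coefficients form a stationary Gaussian field, independent of the design, whose varying part has a nondegenerate spectral density with power-law tails. The smoothness of each component, the anisotropy and the cross-dependence are unknown. We average two-step geographically weighted fits, using signed vector weights chosen regionally by a penalized Mallows criterion. For every nonconstant coefficient, the integrated risk is asymptotically equal to that of kriging under the true law. Constant coefficients are estimated at the parametric rate up to logarithms. We compute the efficiency bound exactly and find that collinearity with a smoother component costs nothing to first order. The procedure also estimates the kriging variance of each nonconstant coefficient, giving intervals that asymptotically cover the nominal fraction of the map.
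\end{abstract}

\section{Introduction}

Regression relationships in environmental and social data often change with location, and the spatially varying coefficient model (SVCM) is the standard way to map them. There are two main approaches to fitting it. Geographically weighted regression \citep{BFC98} uses local least squares and needs no covariance model. The process approach \citep{GKSB03} treats the coefficients as a Gaussian field and predicts them by kriging, which is optimal if the covariance is known. The two have been compared numerically, for example by \cite{F11}. Both must deal with coefficients that vary on different scales \citep{FYK17} and with covariates that are locally collinear \citep{WT05}.

Model averaging offers a way around such specification choices. Building on \cite{H07}, \cite{WZZ10} and \cite{ZWZZ19}, \cite{ZLL26} combined geographically weighted regressions with Mallows weights. They established asymptotic optimality when all candidates are misspecified, and concentration of the weights on the quasi-correct candidates otherwise. Each of their candidates has one bandwidth, and they name covariate-specific scales as a direction for further work. Finite-sample oracle inequalities for related averages are given by \cite{B18} and \cite{P26}, and in a spatial setting by \cite{Ba26}.

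These results leave two questions open. First, their benchmark is the best average of the candidates, which may itself be a poor estimator. Second, their loss concerns the regression mean. In an SVCM that loss is dominated by the roughest coefficient, so its optimality does not imply even the right rate for the other maps. We ask whether averaging local fits can estimate \emph{every} map as accurately as a statistician who knows the law of the whole coefficient field.

The answer is yes, for a suitably constructed average. We work on the unit square with a fixed number of covariates, independent Gaussian errors and a locally nonsingular design (Condition 1). The coefficients are a Gaussian field of Mat\'ern type (Condition 2). There are three contributions.
\begin{itemize}
\item We find the exact asymptotic Bayes risk of each nonconstant coefficient surface. It depends on two Schur complements, one of the local information matrix and one of the spectral tail. Both are taken with respect to the \emph{rougher} components only.
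\item We construct a Mallows averaging estimator that attains this risk, including the constant, without knowing the law. The result holds for all positive smoothness parameters, however unequal. Sampling density and collinearity may vary with location and need only be continuous. The main tool is an oracle inequality for a single coefficient, with a remainder of order $1/n$ up to logarithms. It also holds for nonrandom Lipschitz surfaces.
\item We estimate the kriging variance of each nonconstant coefficient consistently. The resulting intervals have asymptotically exact coverage across the map, and to first order they have the length of the true posterior intervals.
\end{itemize}

The closest earlier results are the following. \cite{FZ99} introduced the re-smoothing of an undersmoothed pilot to handle one coefficient known to be smoother than the others; our candidates use their idea. \cite{KP15} adapt to unequal smoothness in total quadratic risk, up to constant or logarithmic factors. \cite{GLSS22} obtain posterior convergence rates under multivariate Gaussian process priors. \cite{M24} proves exact adaptive minimaxity of blockwise matrix shrinkage in a sequence model with known noise covariance and a common smoothness exponent. \cite{S88} and \cite{PY01} prove efficiency of kriging with a misspecified or estimated covariance under equivalence or contiguity of Gaussian measures. To our knowledge, neither the coefficientwise bound below nor its adaptive attainment was known.

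Several other ingredients have precedents. Weights that mix estimators of different parameters appear in \cite{LB08} and \cite{LR16}, and aggregation is used for sharp adaptation by \cite{RT07}. Spectral calculation of kriging errors is developed in \cite{S99}. Coverage across a function is the criterion of \cite{W83} and \cite{N88}, and \cite{BD98} build confidence sets from estimated risk.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model Framework}

Let $D=[0,1]^2$. We observe
\begin{equation}\label{model}
y_i=X_i\T\beta(s_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $s_i\in D$, $X_i\in\mathbb R^p$, $p$ is fixed, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of $\beta$. The variance $\sigma^2>0$ is unknown. The design $(s_i,X_i)_{i\le n}$ is nonrandom; a random design independent of $(\beta,\epsilon)$ is covered by conditioning. Write $Y=(y_1,\dots,y_n)\T$. The target is the surface
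\[
\theta(s)=c\T\beta(s)
\]
for a fixed $c\in\mathbb R^p$. Coordinate vectors $c$ give the individual maps. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $N$ be the power of two for which $b=n/N^2\in[\log^2n,4\log^2n)$. Partition $D$ into $N^2$ equal square \emph{cells} $I_t$, indexed by their centres $t\in\cT$. Least squares within each cell gives
\begin{equation}\label{pilot}
S_t=\frac1b\sum_{s_i\in I_t}X_iX_i\T,\qquad Z_t=(bS_t)^{-1}\sum_{s_i\in I_t}X_iy_i .
\end{equation}
The inverses exist for large $n$ under Condition 1 below. Let $\widehat\sigma^2$ be the pooled residual sum of squares divided by $n-pN^2$. Stack the $Z_t$ into $Z$, and let $V=\operatorname{diag}(S_t^{-1}:t\in\cT)$.

Let $K=K_n\ge4$ be a power of two with $K\to\infty$ and $K=O(\log\log n)$. A candidate $m$ is specified by two degrees, a bandwidth and a window offset:
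\[
0\le r_1,r_2\le K,\qquad \lambda\in\{2^{-l/K}:l=0,\dots,K\log_2N\},\qquad z\in\{0,\pm\tfrac12\}^2 .
\]
There are $M=O(\log^2n)$ candidates. Let $\varphi$ be the standard bivariate normal density. For $s\in\cT$, define $\widehat\beta_{(m)}(s)$ as the value at $s$ of the minimizer of
\begin{equation}\label{cand}
\sum_{t\in\cT}|Z_t-g(t)|^2\,\varphi\Big(\frac{t-s}{\lambda}-z\Big)
\end{equation}
over $\mathbb R^p$-valued polynomials $g$ of degree at most $r_1$ in the first variable and $r_2$ in the second. Thus $\widehat\beta_{(m)}$ applies one nonrandom $N^2\times N^2$ smoothing matrix $T_m$ to each coordinate of $Z$.

\subsection{Model Averaging and Weight Choice Criterion}

Partition $D$ into $K^2$ equal square \emph{regions}. Weights are chosen separately in each region $U$, where we use the norm $\|u\|_U^2=N^{-2}\sum_{t\in\cT\cap U}u_t^2$. Each candidate receives a vector weight, and the weight set is
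\[
\mathcal H_n=\Big\{w=(w_1,\dots,w_M):\ w_m\in\mathbb R^p,\ \sum_{m=1}^M\|T_m\|\,|w_m|\le K\Big\}.
\]
For integers $k$ with $K\le2^k\le N$, let $\Pi_k$ be the orthogonal projection onto the functions on $\cT\cap U$ that are polynomials of total degree at most $K$ on each dyadic square of side $2^{-k}$. These spaces are nested and have dimension at most $4^k$. The averaging estimator at resolution $k$ is
\begin{equation}\label{avg}
\widehat\theta(k,w)=\Pi_k\sum_{m=1}^Mw_m\T\widehat\beta_{(m)}=P(k,w)Z,
\end{equation}
which defines a matrix with $\|P(k,w)\|\le K$. Its loss is $L_U(k,w)=\|\widehat\theta(k,w)-\theta\|_U^2$.

Let $\bC$ be the matrix with $\bC Z=(c\T Z_t)_{t\in\cT\cap U}$. We choose $(\widehat k_U,\widehat w_U)$ to minimize
\begin{equation}\label{crit}
C_U(k,w)=\|\bC Z-\widehat\theta(k,w)\|_U^2+\frac{2\widehat\sigma^2}{n}\tr\{P(k,w)V\bC\T\}+\frac{\widehat\sigma^24^k}{n\log n}
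\end{equation}
over $k$ and $w\in\mathcal H_n$. For each $k$ this is a convex problem in $pM$ variables. The first two terms are a Mallows criterion for $\theta$. The last term guards against fitting the error that rougher coefficients leave in the pilot.

For $s\in I_t\subset U$, let $\widehat\theta(s)$ be the value of $\widehat\theta(\widehat k_U,\widehat w_U)$ at $t$. We call $\widehat\theta$ the \emph{multiscale Mallows model averaging} (MSMMA) estimator. Applying it to the $p$ coordinate vectors gives $\widehat\beta$.

\section{Asymptotic Properties}

\subsection{An Oracle Inequality for Each Coefficient}

Limits are taken as $n\to\infty$ with the law of $\beta$ fixed. We impose Condition 1 and one of Conditions 2 and 3.

\medskip\noindent\textbf{Condition 1.} There is a continuous function $S$ from $D$ to the positive definite matrices such that $\max_{t\in\cT}\|S_t-S(t)\|\to0$.

\medskip\noindent\textbf{Condition 2.} $\beta(s)=\beta_0+A\eta(s)$, where $\beta_0\in\mathbb R^p$, $A$ is a $p\times q$ matrix of rank $q\ge1$, and $\eta$ is a centred stationary Gaussian field on $\mathbb R^2$ with
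\[
E\{\eta(s)\eta(s')\T\}=(2\pi)^{-2}\int e^{\mathrm i\omega\T(s-s')}G(\omega)\,d\omega .
\]
The Hermitian matrix $G(\omega)$ is continuous and positive definite. For some $\nu_1,\dots,\nu_q>0$ and some continuous positive definite matrix function $\Gamma$ on the unit circle,
\[
G_{jl}(\omega)=|\omega|^{-\nu_j-\nu_l-2}\{\Gamma_{jl}(\omega/|\omega|)+o(1)\}\qquad\text{as }|\omega|\to\infty .
\]

\noindent\textbf{Condition 3.} $\beta$ is a nonrandom Lipschitz function.

\medskip
Condition 1 holds almost surely for independent, identically distributed $(s_i,X_i)$ if the sites have a positive continuous density $f$, the matrix $\Sigma(s)=E(X_iX_i\T\mid s_i=s)$ is continuous and positive definite, and $X_i$ is uniformly sub-Gaussian given $s_i$. This follows from Bernstein's inequality and $b\ge\log^2n$, with $S=f\Sigma$. The same argument covers regular grids. The condition excludes an intercept together with a covariate that is a continuous function of location.

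Condition 2 covers nondegenerate multivariate Mat\'ern fields \citep{GKS10} and coregionalization models with Mat\'ern factors and loadings of full column rank. It allows anisotropy and asymmetric cross-covariances. Zero rows of $A$ give constant coefficients, including those of irrelevant covariates. A spatially correlated residual can be part of the intercept surface. The estimator uses none of $\beta_0,A,q,G$.

\begin{thm}\label{th1}
Suppose that Condition 1 and either Condition 2 or Condition 3 hold. There is a constant $C$ such that, for all large $n$,
\[
E\sum_UL_U(\widehat k_U,\widehat w_U)\le\Big(1+\frac5{\log n}\Big)E\sum_U\min_{k,\,w\in\mathcal H_n}\Big\{L_U(k,w)+\frac{3\sigma^24^k}{n\log n}\Big\}+\frac{(\log n)^C}{n}.
\]
\end{thm}

No misspecification condition is needed, and the estimation errors of the other coefficients do not appear. Each surface can therefore be estimated at its own rate.

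\begin{corollary}\label{co1}
Under Conditions 1 and 3, if $\theta$ is H\"older of order $\alpha\ge1$, then $E\int_D(\widehat\theta-\theta)^2=O(n^{-\alpha/(\alpha+1)})$. Under Condition 1 and either Condition 2 or Condition 3, if $\theta$ is constant, then $E\int_D(\widehat\theta-\theta)^2=O\{(\log n)^C/n\}$ for some $C$.
\end{corollary}

\subsection{Efficiency of the MSMMA Estimator among All Estimators}

Under Condition 2, mean squared error is minimized over all functions of the data by the kriging predictor. We write
\[
\theta^*(s)=E\{\theta(s)\mid Y\},\qquad v_n(s)=\var\{\theta(s)\mid Y\}.
\]
Both are computed under the true law, and $v_n$ is nonrandom. Suppose that $a=A\T c\ne0$, so that $\theta$ is not constant, and put
\[
\nu=\min\{\nu_j:a_j\ne0\},\qquad \cR=\{j:\nu_j<\nu\},\qquad \cJ=\{j:\nu_j=\nu\}.
\]
Thus $\nu$ is the smoothness of $\theta$, and $\cR$ indexes the rougher components. For a positive definite matrix $B$, let $B_{\cJ|\cR}=B_{\cJ\cJ}-B_{\cJ\cR}B_{\cR\cR}^{-1}B_{\cR\cJ}$, read as $B_{\cJ\cJ}$ if $\cR$ is empty. Define $\rho_n=(\sigma^2/n)^{\nu/(\nu+1)}$ and
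\begin{equation}\label{v}
v(s)=\frac1{(2\pi)^2}\int_{\mathbb R^2}a_\cJ\T\Big[|u|^{2\nu+2}\{\Gamma_{\cJ|\cR}(u/|u|)\}^{-1}+\{A\T S(s)A\}_{\cJ|\cR}\Big]^{-1}a_\cJ\,du .
\end{equation}
This function is positive and continuous. Our main result is the following.

\begin{thm}\label{th2}
Suppose that Conditions 1 and 2 hold and $A\T c\ne0$. Then
\begin{equation}\label{main1}
\int_D|v_n(s)/\rho_n-v(s)|\,ds\to0
\end{equation}
and
\begin{equation}\label{main2}
\frac{E\int_D(\widehat\theta-\theta)^2}{\inf_{\widetilde\theta}E\int_D(\widetilde\theta-\theta)^2}\to1,
\end{equation}
where the infimum is over all estimators, including those that use the true law. Moreover, $E\int_D(\widehat\theta-\theta^*)^2=o(\rho_n)$.
\end{thm}

\begin{remark}
Let the coefficients be independent, with distinct $\nu_j$, $A=I$ and $G_{jj}(\omega)\sim\gamma_j|\omega|^{-2\nu_j-2}$. For $\theta=\beta_j$, formula \eqref{v} becomes
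\[
v(s)=\frac{\gamma_j^{1/(\nu_j+1)}}{4(\nu_j+1)\sin\{\pi/(\nu_j+1)\}}\;S_{j|\cR}(s)^{-\nu_j/(\nu_j+1)} .
\]
Here $S_{j|\cR}$ is the information left in covariate $j$ after regression on the covariates with rougher coefficients. The local least squares variance, by contrast, involves $(S^{-1})_{jj}$ and hence all other covariates. In particular, the roughest surface suffers no first-order variance inflation.
\end{remark}

This gain cannot be obtained by smoothing each pilot coordinate on its own, which explains the vector weights.

\begin{prop}\label{pr1}
Suppose that Conditions 1 and 2 hold with $A=I$, diagonal $G$ and distinct $\nu_j$, and let $\theta=\beta_j$. Any estimator $\widetilde\theta$ that depends on the data only through the $j$th coordinates $(Z_{tj})_{t\in\cT}$ satisfies
\[
\liminf_{n\to\infty}\rho_n^{-1}E\int_D(\widetilde\theta-\theta)^2\ge\int_Dv(s)\big[S_{j|\cR}(s)\{S(s)^{-1}\}_{jj}\big]^{\nu/(\nu+1)}ds .
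\]
\end{prop}

For two covariates with constant local correlation $\varrho=S_{12}/(S_{11}S_{22})^{1/2}$, such estimators of the rougher surface lose at least the factor $(1-\varrho^2)^{-\nu/(\nu+1)}$, even with the best nonrandom kernel and bandwidth.

Theorem \ref{th2} also gives efficient prediction at new sites. If a new site has density $f_0$ and its covariates have conditional second moment $\Sigma_0(s)$, the excess prediction risk is the quantity below with $S_0=f_0\Sigma_0$. This need not be the sampling distribution.

\begin{corollary}\label{co2}
Suppose that Conditions 1 and 2 hold. Let $S_0$ be a measurable symmetric matrix function with eigenvalues between two positive constants, and let $\mathcal P(\widetilde\beta)=E\int_D(\widetilde\beta-\beta)\T S_0(\widetilde\beta-\beta)$. Then $\mathcal P(\widehat\beta)/\inf_{\widetilde\beta}\mathcal P(\widetilde\beta)\to1$.
\end{corollary}

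\subsection{Inference after Averaging}

The full residual norm in \eqref{crit} fluctuates too much to estimate the small risk of a smooth coefficient. We therefore truncate it slightly above the selected resolution. In region $U$, put $k'=\min(\widehat k_U+\lceil\log_2\log n\rceil,\log_2N)$ and $\widehat P=P(\widehat k_U,\widehat w_U)$, and define
\begin{equation}\label{Rhat}
\widehat R_U=\|\Pi_{k'}\bC Z-\widehat\theta\|_U^2+\frac{\widehat\sigma^2}n\big\{2\tr(\widehat PV\bC\T)-\tr(\Pi_{k'}\bC V\bC\T)\big\}.
\end{equation}
Set $\widehat v(s)=K^2\max(\widehat R_U,0)$ for $s\in U$.

\begin{thm}\label{th3}
Under the assumptions of Theorem \ref{th2}, $\int_D|\widehat v-v_n|=o_p(\rho_n)$. For $0<\alpha<1$, with $z_{\alpha/2}$ the upper $\alpha/2$ standard normal quantile,
\[
\operatorname{area}\big\{s\in D:\ |\widehat\theta(s)-\theta(s)|\le z_{\alpha/2}\,\widehat v(s)^{1/2}\big\}\overset p\to1-\alpha .
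\]
\end{thm}

\begin{remark}
The intervals account for both smoothing bias and the estimation of the weights. Probability refers to the joint law of the field and the errors. The theorem concerns the fraction of the map that is covered; it does not give a simultaneous band or coverage for every fixed surface.
\end{remark}

\section{Concluding Remarks}

Under Conditions 1 and 2, a Mallows average of local fits recovers the kriging predictor and the kriging variance of every varying coefficient to first order, without fitting a covariance model. The estimator differs from that of \cite{ZLL26} in its two-step candidates, its signed vector weights and its regional, coefficient-specific criterion. We make no efficiency claim for their estimator.

The results are asymptotic for each fixed law. We do not claim uniformity as two smoothness parameters approach each other, where the bound \eqref{v} can be discontinuous. The choices of $b$ and $K$ were made for the proofs, and finite-sample performance has not been studied. Designs with singular $S(s)$, diverging $p$ and spatiotemporal data are not covered. The last of these needs a further argument, since Lemma \ref{le1} uses the dimension two.

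\appendix
\section*{Appendix: Proofs of Theorems and Corollaries}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n$ is large, $C$ and $\gamma$ are positive constants, and $\Lambda$ denotes a nonrandom quantity at most $(\log n)^C$. All three may change from line to line. We write $\|u\|_N^2=N^{-2}\sum_t|u_t|^2$ and $\cF g(\omega)=\int g(s)e^{-\mathrm i\omega\T s}ds$.

For $s_i\in I_t$ let $B_i=(bS_t)^{-1}X_iX_i\T$. Then $\sum_{s_i\in I_t}B_i=I$, and $\sum_{s_i\in I_t}\|B_i\|\le C$ by Condition 1. We have
\begin{equation}\label{dec}
Z_t=\beta(t)+e_t+\zeta_t,\qquad e_t=\sum_{s_i\in I_t}B_i\{\beta(s_i)-\beta(t)\},
\end{equation}
where $\zeta\sim N(0,\sigma^2V/b)$ is independent of $\beta$.

Condition 2 implies
\begin{equation}\label{Gb}
C^{-1}I\preceq Q_\omega G(\omega)Q_\omega\preceq CI,\qquad Q_\omega=\operatorname{diag}\{(1+|\omega|)^{\nu_j+1}\}.
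\end{equation}
When $a\ne0$, the spectral density $g_\theta=a\T Ga$ of $\theta$ is therefore of exact order $(1+|\omega|)^{-2\nu-2}$. In that case put $h=(\sigma^2/n)^{1/(2\nu+2)}$, so that
\[
\rho_n=h^{2\nu}=\sigma^2/(nh^2),\qquad Nh\ge n^\gamma .
\]
Since $\min(\nu,1)>\nu/(\nu+1)$, we have for $s\in I_t$
\begin{equation}\label{round}
E\{\theta(s)-\theta(t)\}^2\le C\int\min(1,|\omega|^2/N^2)g_\theta(\omega)\,d\omega\le n^{-\gamma}\rho_n .
\end{equation}
We also use two Schur complement identities. For Hermitian positive definite $B$ and given $x_\cJ$,
\begin{equation}\label{schur}
\min_{x:\,x_j=0\ (j\notin\cR\cup\cJ)}x^*Bx=x_\cJ^*B_{\cJ|\cR}x_\cJ,\qquad
\min_{x:\,x_\cR=0}x^*B^{-1}x=x_\cJ^*(B_{\cJ|\cR})^{-1}x_\cJ .
\end{equation}

Four lemmas are needed. The first controls $e$, whose squared norm can be much larger than the risk of a smooth coefficient.

\begin{lem}\label{le1}
Under the assumptions of Theorem \ref{th1}, $e=e'+e''$, where $E\|e'\|_N^2\le\Lambda/n$ and $e''$ is centred Gaussian with covariance at most $b^{-1}(\log n)^{-10}I$. Hence, for every nonrandom matrix $P$,
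\begin{equation}\label{Pe}
E\|Pe\|_N^2\le\frac{\Lambda\|P\|^2}n+\frac{2\|P\|_F^2}{n(\log n)^{10}} .
\end{equation}
Moreover, $\Pr(|\widehat\sigma^2-\sigma^2|>n^{-\gamma})\le Cn^{-4}$.
\end{lem}

\begin{proof}
Under Condition 3, $|e_t|\le C/N$, and we take $e''=0$. Under Condition 2, split $\eta$ into its components with frequencies $|\omega|\le\Omega$ and $|\omega|>\Omega$, where $\Omega\ge1$. Let $e'$ and $e''$ be the corresponding parts of $e$. The low-frequency increments within a cell have variance at most $C\Omega^2/N^2$, so $E\|e'\|_N^2\le C\Omega^2/N^2$.

For a vector $x=(x_t)$, the variable $\sum_tx_t\T e_t$ is a sum of $q$ terms of the form $\int\eta_j\,d\mu$. In each term, $\mu=\sum_t\mu_t$, where $\mu_t$ is a signed measure on $I_t$ with total mass zero and total variation at most $C|x_t|$. For $R>0$ let $F(s)=e^{-R^2|s|^2/2}$. Then
\[
\Big|\iint F(s-s')\,d\mu_t(s)\,d\mu_{t'}(s')\Big|\le C|x_t||x_{t'}|\min(1,R^2/N^2)\,e^{-R^2\operatorname{dist}(I_t,I_{t'})^2/4}.
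\]
The bound with $1$ is immediate. For the bound with $R^2/N^2$, the zero masses let us replace $F(s-s')$ by $F(s-s')-F(t-s')-F(s-t')+F(t-t')$, and we use $\|\nabla^2F(s)\|\le CR^2e^{-R^2|s|^2/4}$.

The sum of the exponential factor over $t'$ is at most $C\max(1,N^2/R^2)$. Consequently, for every $R>0$,
\[
\int_{|\omega|\le R}|\cF\mu|^2\le C\int|\cF\mu|^2e^{-|\omega|^2/(2R^2)}d\omega=CR^2\iint F(s-s')\,d\mu(s)\,d\mu(s')\le CR^2|x|^2 .
\]
Let $\nu_0=\min_j\nu_j$. Summing over dyadic annuli and using \eqref{Gb} gives $\var(x\T e'')\le C\Omega^{-2\nu_0}|x|^2$. Taking $\Omega=(\log n)^{7/\nu_0}$ proves the first assertion and \eqref{Pe}.

Let $\widetilde\sigma^2$ be the pooled residual variance computed from the errors alone. It is distributed as $\sigma^2\chi^2_d/d$ with $d=n-pN^2\sim n$. Since $\sum_i|X_i|^2\le Cn$, the triangle inequality gives
\[
|\widehat\sigma-\widetilde\sigma|\le C\max_t\max_{s_i\in I_t}|\beta(s_i)-\beta(t)| .
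\]
These increments are either at most $C/N$ or centred Gaussian with variance at most $n^{-\gamma}$. Gaussian and chi-square tail bounds complete the proof.
\end{proof}

Next we show that the candidates can approximate any linear filter. Fix the offset $z=(\frac12,\frac12)\T$. Let $H_\alpha$, $\alpha=(\alpha_1,\alpha_2)$, be the products of the monic Hermite polynomials, which are orthogonal for $\varphi$. For $\mathbf r=(r_1,r_2)$ put
\[
\kappa_{\mathbf r}(x)=\sum_{\alpha_1\le r_1,\ \alpha_2\le r_2}\frac{H_\alpha(-z)H_\alpha(x-z)}{\alpha_1!\,\alpha_2!}\,\varphi(x-z).
\]

\begin{lem}\label{le2}
(a) Fix $\mathbf r$, and let $\lambda\to0$ and $N\lambda\to\infty$. The corresponding smoother has entries
\[
(T_m)_{st}=(N\lambda)^{-2}\kappa_{n,s}\{(t-s)/\lambda\},
\]
where $\kappa_{n,s}(x)/\varphi(x-z)$ is a polynomial of degrees at most $\mathbf r$ with uniformly bounded coefficients. These converge to the coefficients of $\kappa_{\mathbf r}(x)/\varphi(x-z)$, uniformly over $s$ with $\operatorname{dist}(s,\partial D)\ge\lambda^{1/2}$. In particular, $\|T_m\|\le C$ and $\|T_m\|_F^2\le C\lambda^{-2}$.

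(b) Let $r\ge\nu>0$, with $r$ an integer, and let $\cK$ be the real span of $\{\cF\kappa_{\mathbf r}:r_1,r_2\ge r\}$. Let $\varpi$ be an even measurable weight with $0<\varpi(u)\le1+|u|^{-2\nu-2}$. Then $\{f\in\cK:f(0)=0\}$ is dense in the real Hilbert space of functions $f\in L^2(\varpi)$ with $f(-u)=\overline{f(u)}$.
\end{lem}

\begin{proof}
(a) Let $\mathbf m(x)$ be the vector of monomials of degrees at most $\mathbf r$. Weighted least squares gives $\kappa_{n,s}(x)=\mathbf m(0)\T M_{n,s}^{-1}\mathbf m(x)\varphi(x-z)$, where the Riemann sum $M_{n,s}$ differs by $O\{1/(N\lambda)\}$ from
\[
\int_{(D-s)/\lambda}\mathbf m(x)\mathbf m(x)\T\varphi(x-z)\,dx .
\]
The domain of integration contains one of the four axis-parallel unit squares with a vertex at the origin, so $M_{n,s}^{-1}$ is bounded. Away from the boundary the domain exhausts $\mathbb R^2$, and the Hermite basis identifies the limit as $\kappa_{\mathbf r}$. The norm bounds follow from the Gaussian decay of the entries, which bounds all absolute row and column sums.

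(b) By polynomial reproduction, $f(u)-f(0)=O(|u|^{r+1})$ for $f\in\cK$, so the stated set lies in $L^2(\varpi)$. A rational root of a monic polynomial with integer coefficients is an integer. Hence $H_\alpha(-z)\ne0$ for all $\alpha$. For $\alpha_1,\alpha_2>r$, the Fourier transform of
\[
\kappa_\alpha-\kappa_{\alpha-(1,0)}-\kappa_{\alpha-(0,1)}+\kappa_{\alpha-(1,1)}
\]
is therefore a nonzero real multiple of $(\mathrm iu_1)^{\alpha_1}(\mathrm iu_2)^{\alpha_2}e^{-\mathrm iu\T z-|u|^2/2}$.

Suppose that $f$ is orthogonal to all these functions. By the symmetry, the complex inner products are real, so they vanish. Thus all moments of
\[
\overline{f(u)}\,\varpi(u)(u_1u_2)^{r+1}e^{-\mathrm iu\T z-|u|^2/2}
\]
are zero. By the Cauchy--Schwarz inequality this function is integrable against $e^{C|u|}$ for every $C$. Its Fourier transform is then entire and identically zero, so $f=0$.
\end{proof}

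\begin{lem}\label{le3}
Under the assumptions of Theorem \ref{th2}, $\liminf_n v_n(s)/\rho_n\ge v(s)$ for every interior point $s$ of $D$.
\end{lem}

\begin{proof}
Let $g:\mathbb R^2\to\mathbb R^q$ be smooth with compact support. By the spectral representation, there is a centred Gaussian variable $\xi$ in the closed linear span of $\eta$ with
\[
E\{\eta(\cdot)\xi\}=g(\cdot),\qquad E\xi^2=(2\pi)^{-2}\int(\cF g)^*G^{-1}\cF g .
\]
The variable $\xi'=\xi-\sigma^{-2}\sum_iX_i\T Ag(s_i)\epsilon_i$ is uncorrelated with $Y$, and hence with $\theta^*(s)$. Expanding $E\{\theta(s)-\theta^*(s)-\xi'\}^2\ge0$ gives
\begin{equation}\label{dual}
v_n(s)\ge2a\T g(s)-E\xi^2-\sigma^{-2}\sum_i\{X_i\T Ag(s_i)\}^2 .
\end{equation}

Fix $\phi\in C_c^\infty(\mathbb R^2;\mathbb R^q)$ and take $g_j(\cdot)=h^{\nu+\max(\nu,\nu_j)}\phi_j\{(\cdot-s)/h\}$. Define vectors $x(u)$ and $x'(u)$ by
\[
x_j=\cF\phi_j\,1\{j\in\cR\cup\cJ\},\qquad x'_j=|u|^{\nu_j+1}\cF\phi_j\,1\{j\notin\cR\}.
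\]
After division by $\rho_n$, the right side of \eqref{dual} converges to
\begin{equation}\label{Phi}
(2\pi)^{-2}\int\big\{2\operatorname{Re}a_\cJ\T x_\cJ-x'^*\Gamma^{-1}x'-x^*A\T S(s)Ax\big\}\,du .
\end{equation}
For the first term this uses $a_\cR=0$. For the second, substitute $\omega=u/h$. The $(j,l)$ summand carries the factor $h^{2\nu+(\nu-\nu_j)_++(\nu-\nu_l)_+}$, and \eqref{Gb} permits dominated convergence. For the third, replace $g(s_i)$ by its value at the cell centre. The resulting error in the sum is $O\{\rho_n/(Nh)\}$. Condition 1, Riemann approximation and Parseval's identity then give the limit.

The functional \eqref{Phi} is continuous in a Sobolev norm of sufficiently high order. By density, the lower bound extends to all real $\phi$ whose Fourier transform is bounded and compactly supported. Choose $\cF\phi(u)$ to maximize the integrand on an annulus, and set it to zero elsewhere. This defines a real $\phi$, because $\Gamma(-u)=\overline{\Gamma(u)}$ on the unit circle. By \eqref{schur}, maximizing over the coordinates outside $\cJ$ leaves
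\[
2\operatorname{Re}a_\cJ\T x_\cJ-x_\cJ^*\big[|u|^{2\nu+2}(\Gamma_{\cJ|\cR})^{-1}+\{A\T S(s)A\}_{\cJ|\cR}\big]x_\cJ .
\]
The maximum of this expression is the integrand in \eqref{v}. Letting the annulus increase to $\mathbb R^2\setminus\{0\}$ proves the lemma.
\end{proof}

\begin{lem}\label{le4}
Under the assumptions of Theorem \ref{th2},
\[
\limsup_n\rho_n^{-1}\sum_U\min_{k,\,w\in\mathcal H_n}\Big\{EL_U(k,w)+\frac{3\sigma^24^k}{n\log n}\Big\}\le\int_Dv .
\]
\end{lem}

\begin{proof}
Complete $A$ to an invertible matrix $\bar A$, and replace $\beta,Z,S,c$ by $\bar A^{-1}\beta$, $\bar A^{-1}Z$, $\bar A\T S\bar A$, $\bar A\T c$. This takes bounded weights to bounded weights. We may therefore assume that $A=(I_q,0)\T$. Set $\eta_j=0$ and $\nu_j=\infty$ for $j>q$, and note that $c_\cR=0$ and $c_\cJ=a_\cJ$.

\emph{Step 1: the risk of a fixed combination.} Fix an integer $r\ge\max_{j\le q}\nu_j$, and choose candidate bandwidths with $\lambda/h\to1$. For $f\in\cK$, fix a representation as a finite combination of the $\cF\kappa_{\mathbf r}$, and let $T_f$ be the same combination of smoothers. Put
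\[
f_{n,s}(u)=\sum_t(T_f)_{st}\,e^{-\mathrm iu\T(t-s)/h}.
\]
Each smoother reproduces polynomials of total degree $r$. Lemma \ref{le2}(a) therefore gives
\begin{equation}\label{transfer}
|f_{n,s}(u)-f(0)|\le C\min(1,|u|^{r+1})
\end{equation}
for all $s\in\cT$. It also gives $f_{n,s}(u)\to f(u)$ for each $u$, uniformly outside the boundary strip of width $\lambda^{1/2}$.

Take $f_1,\dots,f_p\in\cK$ with $f_j(0)=c_j$, and consider
\begin{equation}\label{oracle}
\widetilde\theta=\sum_{j=1}^ph^{(\nu-\nu_j)_+}T_{f_j}Z_{\cdot j},
\end{equation}
where $Z_{\cdot j}=(Z_{tj})_{t\in\cT}$. Its weights lie in $\mathcal H_n$ for large $n$. We split $\widetilde\theta-\theta$ according to \eqref{dec}. The constant $\beta_0$ cancels exactly. By \eqref{Pe} and Lemma \ref{le2}(a), the part due to $e$ has expected squared $\|\cdot\|_N$-norm $o(\rho_n)$.

The part due to $\eta$ is $\sum_jh^{(\nu-\nu_j)_+}(T_{f_j}-c_jI)\eta_j$. By \eqref{Gb} and \eqref{transfer}, its $j$th term has variance $O(h^{2\max(\nu,\nu_j)})$ at each $s$. Thus only $j\in\cR\cup\cJ$ contribute at order $\rho_n$. In the independent part due to $\zeta$, the $j$th term has variance $O(h^{2(\nu-\nu_j)_+}\rho_n)$, so only $j\notin\cR$ contribute. Define
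\[
\psi_j=|u|^{-\nu_j-1}(f_j-c_j)\ \text{ for }j\in\cR\cup\cJ,\qquad \psi'_j=f_j\ \text{ for }j\notin\cR,
\]
with the other coordinates of $\psi\in\mathbb C^q$ and $\psi'\in\mathbb C^p$ equal to zero. Apply dominated convergence, with $\omega=u/h$, to the $\eta$ part. Apply Condition 1, Riemann approximation and Parseval's identity to the $\zeta$ part. The sum of the two variances at $s$ is then $\rho_n\{\Psi_s(f)+o(1)\}$, where
\begin{equation}\label{Psi}
\Psi_s(f)=(2\pi)^{-2}\int\big\{\psi^*\Gamma\psi+\psi'^*S(s)^{-1}\psi'\big\}\,du .
\end{equation}
This holds uniformly outside the boundary strip. Inside the strip, whose area tends to zero, the variances are $O(\rho_n)$.

\emph{Step 2: optimization.} Minimize the integrand in \eqref{Psi} separately at each $u$. By \eqref{schur}, minimizing over the coordinates outside $\cJ$ leaves
\[
|u|^{-2\nu-2}(f_\cJ-c_\cJ)^*\Gamma_{\cJ|\cR}(f_\cJ-c_\cJ)+f_\cJ^*\{S(s)_{\cJ|\cR}\}^{-1}f_\cJ .
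\]
The minimum of this expression is again the integrand in \eqref{v}. The minimizer $f^\circ$ therefore satisfies $\Psi_s(f^\circ)=v(s)$, and $f^\circ(-u)=\overline{f^\circ(u)}$.

Let $\varpi_j(u)$ equal $|u|^{-2\nu_j-2}$ for $j\in\cR$, $1+|u|^{-2\nu-2}$ for $j\in\cJ$, and $1$ otherwise. The matrices in \eqref{Psi} are bounded and uniformly positive definite. Hence $f_j^\circ-c_j\cF\kappa_{(r,r)}\in L^2(\varpi_j)$, and
\[
\Psi_s(f)^{1/2}\le v(s)^{1/2}+C\sum_j\|f_j-f_j^\circ\|_{L^2(\varpi_j)} .
\]
Given $\varepsilon>0$, Lemma \ref{le2}(b) supplies $f_j\in\cK$ with $f_j(0)=c_j$ and $\Psi_s(f)<v(s)+\varepsilon$. By continuity, the same $f$ satisfies this inequality in a neighbourhood of $s$.

Cover $D$ by finitely many such neighbourhoods. For large $n$, each region lies in one of them, and we use the corresponding estimator \eqref{oracle} there. Since only finitely many $f$ occur,
\[
\limsup_n\rho_n^{-1}\sum_UE\|\widetilde\theta-\theta\|_U^2\le\int_Dv+\varepsilon .
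\]

\emph{Step 3: the resolution.} For $K\le 2^k\le N$,
\begin{equation}\label{approx}
\sum_UE\|(I-\Pi_k)\theta\|_U^2\le C2^{-2k\nu}.
\end{equation}
To see this, split $\theta$ at frequency $2^k$. On each square of side $2^{-k}$, approximate $\theta$ by the Taylor polynomial of degree $r$ of its low-frequency part. The mean squared error is at most $C\int\min(1,|2^{-k}\omega|^{2r+2})g_\theta(\omega)d\omega\le C2^{-2k\nu}$.

Now $\|\Pi_k\widetilde\theta-\theta\|_U^2\le\|\widetilde\theta-\theta\|_U^2+\|(I-\Pi_k)\theta\|_U^2$. Choose $2^k\asymp h^{-1}(\log n)^{1/4}$. Then \eqref{approx} is $o(\rho_n)$, and the total penalty is $O\{K^2\rho_n(\log n)^{-1/2}\}=o(\rho_n)$. Let $\varepsilon\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th1}}

Fix $U$. Write $P=P(k,w)$, $L(P)=L_U(k,w)$, $\delta=1/\log n$ and $\pi_k=\sigma^24^k/(n\log n)$. Let $R(P)=E\{L(P)\mid\beta\}$ and
\[
W(P)=\langle PZ-\theta,\bC\zeta\rangle_U-\sigma^2\tr(PV\bC\T)/n .
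\]
With $u=P(\beta+e)-\theta$, we have $R(P)=\|u\|_U^2+\sigma^2\tr(PVP\T)/n$. Given $\beta$, both $W(P)$ and $L(P)-R(P)$ are centred polynomials of degree at most two in the Gaussian vector $\zeta$. Since $\|P\|\le K$ and $C^{-1}I\preceq V\preceq CI$, their conditional variances are at most
\[
CK^2\big(\|u\|_U^2/n+\|P\|_F^2/n^2\big)\le CK^2R(P)/n .
\]

For fixed $k$, as $w$ varies, these polynomials span a space of dimension $d\le C(pM+1)^2$. Take an orthonormal basis $\xi_1,\dots,\xi_d$ of this space under the conditional law. Every $\xi$ in the space satisfies $\xi^2\le\var(\xi\mid\beta)\sum_l\xi_l^2$. A centred Gaussian polynomial of degree at most two and variance one exceeds $x$ in absolute value with probability at most $Ce^{-x/C}$ \citep[Chapter 6]{J97}. A union bound over $l$ and $k$ shows that, with probability at least $1-n^{-4}$,
\[
|W(P)|+|L(P)-R(P)|\le\{\Lambda R(P)/n\}^{1/2}\qquad\text{for all }k,w .
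\]
This implies $R(P)\le2L(P)+\Lambda/n$, and then
\begin{equation}\label{W}
2|W(P)|\le\delta L(P)+\Lambda/n\qquad\text{for all }k,w .
\end{equation}
Let $\mathcal A_U$ be the event that \eqref{W} holds and $|\widehat\sigma^2-\sigma^2|\le n^{-\gamma}$. Its complement has probability $O(n^{-4})$.

Up to a term that does not depend on $(k,w)$, the criterion equals
\[
L(P)-2W(P)-2\langle PZ,\bC e\rangle_U+\Big\{\frac{2(\widehat\sigma^2-\sigma^2)}n\tr(PV\bC\T)+\frac{\widehat\sigma^24^k}{n\log n}\Big\}.
\]
Since $P$ has rank at most $4^k$, the trace is at most $CK4^k$ in absolute value. On $\mathcal A_U$ the term in braces thus lies in $[\pi_k/2,2\pi_k]$.

Let $\widehat P$ be the minimizer, with resolution $\widehat k$. The vector $\widehat PZ-PZ$ lies in the range of $\Pi_{k\vee\widehat k}$. Hence
\[
2\langle\widehat PZ-PZ,\bC e\rangle_U\le\delta\{L(\widehat P)+L(P)\}+2\delta^{-1}\|\Pi_{k\vee\widehat k}\bC e\|_U^2 .
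\]
Put $\Delta_U=\max_k\{2\delta^{-1}\|\Pi_k\bC e\|_U^2-\pi_k/4\}_+$. Comparing the criterion at $\widehat P$ and $P$ gives, on $\mathcal A_U$ and for all $k,w$,
\begin{equation}\label{basic}
(1-2\delta)L(\widehat P)+\tfrac14\pi_{\widehat k}\le(1+2\delta)L(P)+\tfrac94\pi_k+\Delta_U+\Lambda/n .
\end{equation}

By Lemma \ref{le1}, $4\delta^{-1}\|\Pi_k\bC e''\|_U^2$ is stochastically bounded by $\tau\chi^2_{4^k}$, where $\tau=4|c|^2/\{n(\log n)^9\}$. For large $n$ we have $2\tau4^k\le\pi_k/4$. Also $E(\chi^2_d-2d)_+\le\var(\chi_d^2)/(4d)\le1$ for every $d$. Therefore
\[
E\Delta_U\le4\delta^{-1}|c|^2E\|e'\|_N^2+\tau\log_2N\le\Lambda/n .
\]
Finally, $L(\widehat P)\le2K^2\|Z\|_N^2+2\|\theta\|_N^2$ has second moment $O(K^4)$. The complement of $\mathcal A_U$ therefore contributes $O(K^2n^{-2})$ to its mean. Minimize the right side of \eqref{basic}, take expectations and sum over the $K^2$ regions. \hfill$\square$

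\medskip\noindent\textbf{Proof of Corollary \ref{co1}}

Give weight $c$ to one candidate and zero to the others. In the H\"older case, take degrees $r_1=r_2=\lceil\alpha\rceil$, offset $(\frac12,\frac12)\T$ and $\lambda\asymp2^{-k}\asymp n^{-1/(2\alpha+2)}$. By Taylor's theorem and Lemma \ref{le2}(a), the squared smoothing bias and projection error are $O(\lambda^{2\alpha})$. The noise, the term \eqref{Pe} and the total penalty are $O\{1/(n\lambda^2)\}$. Theorem \ref{th1} gives the rate on $\cT$, and passing to $D$ adds $O(N^{-2})$.

If $\theta$ is constant, take degrees zero, $\lambda=1$ and $2^k=K$. The smoother reproduces constants and has entries $O(N^{-2})$, so its Frobenius norm is bounded. All remaining terms are at most $\Lambda/n$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}}

Theorem \ref{th1}, Lemma \ref{le4} and \eqref{round} give
\[
\limsup_n\rho_n^{-1}E\int_D(\widehat\theta-\theta)^2\le\int_Dv .
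\]
By the definition of conditional expectation,
\[
E\int_D(\widehat\theta-\theta)^2=\int_Dv_n+E\int_D(\widehat\theta-\theta^*)^2,
\]
and $\int_Dv_n$ is the infimum in \eqref{main2}. Lemma \ref{le3} and bounded convergence give $\int_D(v-v_n/\rho_n)_+\to0$. Together these facts imply $\int_Dv_n/\rho_n\to\int_Dv$, and all three assertions follow. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{pr1}}

Use the construction of Lemma \ref{le3} with only $\phi_j$ nonzero. By \eqref{dec},
\[
m_t:=E(Z_{tj}\xi)=g_j(t)+O\{h^{2\nu}/(Nh)\},
\]
and $m_t=0$ unless $|t-s|\le Ch$. The variable $\xi-\sum_tm_t\zeta_{tj}/\var(\zeta_{tj})$ is uncorrelated with every $Z_{tj}$. Thus \eqref{dual} holds for the conditional variance of $\theta(s)$ given $Z_{\cdot j}$, with its last term replaced by
\[
\sum_t\frac{b\,m_t^2}{\sigma^2(S_t^{-1})_{jj}}=\rho_n\Big[\frac{\int\phi_j^2}{\{S(s)^{-1}\}_{jj}}+o(1)\Big].
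\]
Maximizing as before gives the bound \eqref{v} with $S_{j|\cR}$ replaced by $1/(S^{-1})_{jj}$. A dilation of $u$ shows that the integral is homogeneous of degree $-\nu/(\nu+1)$ in this scalar. Fatou's lemma completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{co2}}

The infimum is attained by $\beta^*=E(\beta\mid Y)$, and
\[
\mathcal P(\widehat\beta)-\mathcal P(\beta^*)\le C\sum_jE\int_D(\widehat\beta_j-\beta_j^*)^2,\qquad
\mathcal P(\beta^*)\ge C^{-1}\sum_jE\int_D(\beta_j^*-\beta_j)^2 .
\]
Apply Theorem \ref{th2} to the nonconstant coordinates, of which there is at least one, and Corollary \ref{co1} to the constant ones. The first sum is then of smaller order than the second. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th3}}

Write $\widehat L_U=L_U(\widehat k_U,\widehat w_U)$. We work on $\bigcap_U\mathcal A_U$, whose probability tends to one.

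\emph{Step 1: the selected resolution.} We claim that, with probability tending to one,
\begin{equation}\label{range}
(\log n)^{-1/2}\le2^{\widehat k_U}h\le\log n\qquad\text{for all }U .
\end{equation}
By \eqref{basic} and Lemma \ref{le4}, $\sum_U(\widehat L_U+\pi_{\widehat k_U})=O_p(\rho_n)$. Thus $\max_U4^{\widehat k_U}h^2=O_p(\log n)$, which gives the upper bound.

For the lower bound, let $k_0$ be the largest integer with $2^{k_0}h<(\log n)^{-1/2}$. Put $\ell=2^{-k_0}/(4K)$, which is a multiple of $1/N$. Let $\nabla_\ell$ be the forward difference with step $\ell$ in the first variable. Let $U'$ be the union of the left halves of the squares of side $2^{-k_0}$ in $U$. The operator $(\nabla_\ell/2)^{K+1}$, from $\cT\cap U$ to $\cT\cap U'$, has norm at most one and annihilates the range of $\Pi_{k_0}$. If $\widehat k_U\le k_0$, it follows that
\[
\widehat L_U\ge Q_U:=N^{-2}\sum_{t\in\cT\cap U'}\{(\nabla_\ell/2)^{K+1}\theta(t)\}^2 .
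\]
Restricting the next integral to $|\ell\omega_1-\pi|\le K^{-1/2}$ and $|\ell\omega_2|\le1$, we obtain
\[
EQ_U=\frac1{8\pi^2K^2}\int\sin^{2K+2}(\ell\omega_1/2)\,g_\theta(\omega)\,d\omega\ge\frac{\ell^{2\nu}}{CK^{5/2}}\ge\frac{\rho_n(\log n)^\nu}{CK^{2\nu+5/2}} .
\]
A nonnegative quadratic form $Q$ in centred Gaussian variables satisfies $Ee^{-xQ}\le(1+2xEQ)^{-1/2}$ for $x>0$. Markov's inequality then gives $\Pr(Q\le\varepsilon EQ)\le C\varepsilon^{1/2}$. As $K=O(\log\log n)$, a union bound yields $\Pr(\min_UQ_U\le K\rho_n)\to0$. Since $\sum_U\widehat L_U=O_p(\rho_n)$, the claim follows.

\emph{Step 2: estimation of the loss.} On \eqref{range}, every $k'$ belongs to the nonrandom set
\[
\mathcal I_n=\{k:(\log n)^{1/2}\le2^kh\le2\log^2n\},
\]
which has $O(\log\log n)$ elements. Put $x_k=(I-\Pi_k)\theta-\Pi_k\bC e$ and
\[
F_{U,k}=\|\Pi_k\bC\zeta\|_U^2-\sigma^2\tr(\Pi_k\bC V\bC\T)/n-2\langle x_k,\bC\zeta\rangle_U .
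\]
We have $\Pi_{k'}\bC Z-\widehat\theta=\Pi_{k'}\bC\zeta-(\widehat\theta-\theta+x_{k'})$, and the last bracket lies in the range of $\Pi_{k'}$. Expanding \eqref{Rhat} gives
\[
\widehat R_U=\|\widehat\theta-\theta+x_{k'}\|_U^2-2W(\widehat P)+F_{U,k'}+O(Kn^{-\gamma}4^{k'}/n).
\]

By \eqref{Pe} and \eqref{approx}, for $k\in\mathcal I_n$,
\[
\sum_UE\|x_k\|_U^2\le C\rho_n\{(\log n)^{-\nu}+K^2(\log n)^{-6}\}+\Lambda/n .
\]
The sum of these bounds over $\mathcal I_n$ is $o(\rho_n)$. Also,
\[
EF_{U,k}^2\le C\big(4^k/n^2+E\|x_k\|_U^2/n\big)\le\Lambda\rho_n/n .
\]
Because $n\rho_n$ grows as a power of $n$, this gives $\sum_U\sum_{k\in\mathcal I_n}E|F_{U,k}|=o(\rho_n)$. The terms $W(\widehat P)$ are controlled by \eqref{W}, and the $O(\cdot)$ terms sum to $o(\rho_n)$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{est}
\sum_U|\widehat R_U-\widehat L_U|=o_p(\rho_n).
\end{equation}

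\emph{Step 3: the kriging error.} Let $\mathcal E=\theta-\theta^*$. This is a centred Gaussian field. Let $\Xi$ be its covariance operator on $L^2(D)$, so that $\tr\Xi=\int_Dv_n=O(\rho_n)$. Extend $Z$ to a function that is constant on cells. For $\phi$ of unit norm in $L^2(D)$, optimality of $\theta^*$ gives
\[
E\Big(\int_D\phi\,\mathcal E\Big)^2\le E\Big\{\int_D\phi\,(\theta-c\T Z)\Big\}^2\le Cn^{-\gamma}\rho_n+\Lambda/n .
\]
Here we used \eqref{dec}, \eqref{round}, and \eqref{Pe} with a matrix of rank one. Hence $\|\Xi\|\le n^{-\gamma}\rho_n$, after decreasing $\gamma$. It follows that
\begin{equation}\label{HS}
\iint_{D\times D}\operatorname{cov}\{\mathcal E(s),\mathcal E(s')\}^2\,ds\,ds'\le\|\Xi\|\tr\Xi\le Cn^{-\gamma}\rho_n^2 .
\end{equation}
The variance of $\int_U\mathcal E^2$ is at most twice this quantity, so $\sum_U|\int_U(\mathcal E^2-v_n)|=o_p(\rho_n)$.

Theorem \ref{th2}, \eqref{round} and the Cauchy--Schwarz inequality give $\sum_U|\widehat L_U-\int_U\mathcal E^2|=o_p(\rho_n)$. Combining these bounds with \eqref{est} and \eqref{main1}, we get
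\[
\sum_U\Big|\widehat R_U-\rho_n\int_Uv\Big|=o_p(\rho_n).
\]
Since $v$ is positive and uniformly continuous, $\int_D|\widehat v-\rho_nv|=o_p(\rho_n)$. The first assertion follows from \eqref{main1}.

\emph{Step 4: coverage.} The area of $\{s:|\mathcal E(s)|\le z_{\alpha/2}v_n(s)^{1/2}\}$ has mean $1-\alpha$. For a bivariate normal pair, the absolute correlation of square-integrable functions of the two coordinates is at most that of the pair \citep{G41}. The variance of the area is therefore at most
\[
\iint_{D\times D}|\operatorname{corr}\{\mathcal E(s),\mathcal E(s')\}|\,ds\,ds' .
\]
The integrand is bounded, and it tends to zero in measure by \eqref{HS} and \eqref{main1}. So the area tends to $1-\alpha$ in probability.

Finally, under the product of probability and area, $(\widehat\theta-\theta^*)/v_n^{1/2}\to0$ and $\widehat v/v_n\to1$ in measure, while $\mathcal E/v_n^{1/2}$ is standard normal. The set just considered thus differs from the set in the theorem by an area whose expectation tends to zero. \hfill$\square$

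\end{document}
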